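# Tight Bounds on Recovering the Jensen-Shannon Divergence and Total Variation from Alpha-Beta Divergences between Decomposable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpha-beta divergences between decomposable models can be computed exactly by belief propagation, but this family contains neither the Jensen-Shannon divergence nor the total variation distance. Lee, Webb, Schmidt and Piatkowski asked whether their method could approximate divergences outside the family through a Taylor expansion. We determine how far the method can be taken when it is used as a subroutine with real parameters. For additive error $\epsilon$, the Jensen-Shannon divergence requires $\Theta(1/(\epsilon\log^2(1/\epsilon)))$ calls. Total variation requires $\exp((\pi b_*/2+o(1))/\epsilon)$ calls, where $b_*=0.28016\ldots$ is Bernstein's constant. The lower bounds allow exact answers, adaptively chosen parameters and arbitrary post-processing. We also give matching bounds when the log-likelihood ratio is bounded by $R$. In that setting a Taylor expansion of the Jensen-Shannon divergence needs order $\Omega(e^{R/2})$ for constant error, whereas $O(R\log(1/\epsilon))$ well-chosen calls suffice. Finally, we construct two pairs of five-state Markov chains for which all alpha-beta divergences agree to $B$ significant bits, while the Jensen-Shannon divergences differ by $\Omega(1/(B\log^2B))$.

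## I. Introduction

Detecting drift, or comparing a device with its specification, requires a measure of the difference between two high-dimensional distributions. For decomposable models (DMs), Lee et al. [1], [2] compute every member of the two-parameter family of $\alpha\beta$-divergences exactly, over joint, marginal and conditional distributions.

However, the Jensen-Shannon divergence (JS) and the total variation distance (TV) lie outside this family. The conclusion of [2] proposes to reach divergences such as JS by computing the terms of a Taylor expansion, and leaves open whether this works.

A Taylor expansion is only one way to combine outputs of the method. We therefore ask a broader question: how many calls are needed if their parameters are chosen, and their answers combined, in the best possible way? Table I gives the answer.

**Table I.** Cost of additive error $\epsilon$ when $|\log(P/Q)|\le R$.

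| Information used | JS | TV |
|---|---|---|
| Taylor terms | $\Omega(e^{R/2})$ for a small constant $\epsilon$ | no expansion |
| Real calls | $\Theta\big(R\log\big(1+\frac{1}{R\epsilon\log^2(1/\epsilon)}\big)\big)$ | $\Theta\big(R\log\big(1+\frac{e^{(\pi b_*/2+o(1))/\epsilon}}{R}\big)\big)$ |
| Real calls, $R=\infty$ | $\Theta\big(\frac{1}{\epsilon\log^2(1/\epsilon)}\big)$ | $e^{(0.4400\ldots+o(1))/\epsilon}$ |

These bounds measure the information carried by the answers, so they need no complexity assumption. They do not constrain algorithms that read the models' tables directly.

## II. Related Work

Nielsen and Nock [3] and Nielsen and Hadjeres [4] expand $f$-divergences in higher-order chi divergences. The latter give sufficient conditions for convergence and observe that the series for JS can diverge. This leaves open the possibility of resumming the series or using other divergences.

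The closest general results concern sharp inequalities. Harremoës and Vajda [5] determine the joint range of two $f$-divergences. Guntuboyina, Saha and Schiebinger [6] reduce the optimization of one $f$-divergence under $m$ constraints on others to distributions on $m+2$ points. Neither gives a rate in $m$ or optimizes the choice of constraints, and we know of no earlier result that does so for our problem. Recent approximation schemes for JS and TV, such as [7], [8], use richer access to the models.

Our proofs draw on several known ideas.

- The Fourier representation of JS appears in [9], [10].
- Logarithmic rates for polynomial approximation with weight $e^{-|x|}$ are proved in [11], [12]. The latter uses the same conformal map of a strip as our upper bound.
- Moment matching, combined with Bernstein's constant or Chebyshev polynomials, is a standard source of statistical lower bounds [13], [14].
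- Lemma 3 is an elementary inequality of Turán-Nazarov type [15], and Lemma 6 is in the spirit of averaging sets [16].

The additional difficulty here is that one instance must defeat all real exponents, including those chosen after earlier answers have been seen.

## III. Background and Notation

Throughout, $P$ and $Q$ have the same finite support, and sums run over that support. Logarithms are natural. Let $\ell=\log(P/Q)$, and call $\max|\ell|$ the *range* of the pair.

### A. Statistical Divergences

**Definition 1 ($\alpha\beta$-divergence [17]).** For real $\alpha,\beta$, let $D^{(\alpha,\beta)}(P\|Q)=\sum Q^{\alpha+\beta}\psi_{\alpha,\beta}(\ell)$, where
$$\psi_{\alpha,\beta}(x)=\frac1{\alpha(\alpha+\beta)}-\frac{e^{\alpha x}}{\alpha\beta}+\frac{e^{(\alpha+\beta)x}}{\beta(\alpha+\beta)},$$
extended by continuity when a denominator vanishes.

Thus $\psi_{\alpha,\beta}(x)$ is the divided difference of the convex function $a\mapsto e^{ax}$ at $0,\alpha,\alpha+\beta$. In particular it is non-negative.

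Both targets $D\in\{\mathrm{JS},\mathrm{TV}\}$ have the form
$$D(P,Q)=g(0)-\sum\sqrt{PQ}\,g(\ell)=g(0)-\sum Q\,h(\ell),\tag{1}$$
where $h(x)=e^{x/2}g(x)$ and
$$g_{\rm TV}(x)=e^{-|x|/2},\qquad g_{\rm JS}(x)=\tfrac12\big[e^{x/2}\log(1+e^{-x})+e^{-x/2}\log(1+e^{x})\big].$$
The identity $\int e^{sx}\log(1+e^{-x})\,dx=\pi/(s\sin\pi s)$, valid for $0<\operatorname{Re}s<1$, gives
$$g_{\rm JS}(x)=\int e^{itx}w(t)\,dt,\qquad w(t)=\frac1{(1+4t^2)\cosh\pi t}.\tag{2}$$
In both cases $0<g\le1$. Also $h$ is 1-Lipschitz, since $h_{\rm TV}=\min(1,e^x)$ and $h'_{\rm JS}=\frac12e^x\log(1+e^{-x})$.

**Definition 2 (Bernstein's constant).** Let $b_*$ be the infimum of $\sup_{x\in\mathbb R}\big||x|-G(x)\big|$ over entire functions $G$ of exponential type at most 1. Its value is $0.28016\ldots$ [18].

### B. Graphical Models

A DM is a distribution that factorizes over the cliques of a chordal graph. Our lower bounds use only single variables and Markov chains. If two $n$-variable DMs on the same graph have corresponding table entries within a constant factor of each other, their range is $O(n)$.

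## IV. Previous Work as a Subroutine

The methods of [1], [2] compute $\alpha\beta$-divergences through a functional built from powers and logarithms of $P$ and $Q$. We allow access to both.

**Definition 3 (Real call).** A *real call* returns the exact value of $D^{(\alpha,\beta)}(P\|Q)$ or of
$$\sum P^{\alpha}Q^{\beta}(c_0+c_1\log P+c_2\log Q),$$
for any real parameters. It may be applied to joint, marginal or conditional distributions. Conditional values are averaged under $P$, as in [2].

**Definition 4 (Call complexity).** Let $m_D(\epsilon,R)$ be the least $m$ for which a deterministic algorithm, making at most $m$ adaptive real calls, estimates $D(P,Q)$ within $\epsilon$ for all pairs of DMs of range at most $R$. The algorithm knows the graphs and the variables' domains, and its computation is unrestricted.

For $T>0$, write
$$\Lambda(T,R)=R\log(1+e^{\pi T}/R),\qquad\Lambda(T,\infty)=e^{\pi T}.$$

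**Theorem 1 (Call complexity of JS and TV).** There is an absolute constant $R_0$ such that, as $\epsilon\to0$ and uniformly in $R_0\le R\le\infty$,
$$m_{\rm JS}(\epsilon,R)=\Theta\Big(R\log\Big(1+\frac1{R\,\epsilon\log^2(1/\epsilon)}\Big)\Big),$$
$$m_{\rm TV}(\epsilon,R)=\Theta\Big(\Lambda\Big(\frac{b_*+o(1)}{2\epsilon},R\Big)\Big).$$
At $R=\infty$ the first expression is read as its limit. The upper bounds are attained by affine combinations of divergences $D^{(\alpha,1-\alpha)}$ with $\frac14\le\alpha\le\frac34$.

We prove the upper bounds in Section VI and the lower bounds in Section VII. We first treat the proposal of [2] in its literal form.

## V. Taylor Expansions

Write $\mathrm{JS}=\sum Qf(P/Q)$ with $f(u)=\frac12\big[u\log u-(1+u)\log\frac{1+u}2\big]$. The terms of a Taylor expansion of $f$ up to order $m$ contribute only the moments $\sum Q(P/Q)^k$ for $k\le m$.

**Theorem 2 (Taylor terms).** There is $c>0$ such that, whenever $R\ge2$ and $1\le m\le ce^{R/2}$, two pairs of range at most $R$ have the same moments up to order $m$ and JS values at least $c$ apart.

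*Proof.* Let $\Delta=\delta_1-2\delta_2+\delta_3$. Since $f$ is strictly convex, $c_0=\int f\,d\Delta>0$. Also $0\le f(u)\le u$ for $u\ge1$.

Let $p$ be a polynomial of degree at most $m$ with $|p(u)|\le u$ on $[1,e^R]$. Then $q(u)=(p(u)-p(1))/(u-1)$ is bounded by 3 on $[2,e^R]$. Markov's inequality for polynomials gives
$$\Big|\int p\,d\Delta\Big|=2|q(3)-q(2)|\le\eta:=24m^2e^{-R}.$$
By the Hahn-Banach and Carathéodory theorems, some finitely supported signed measure $\zeta$ on $[1,e^R]$, with $\int u\,d|\zeta|\le\eta$, agrees with $\Delta$ on polynomials of degree at most $m$.

Choose $c$ so that $\eta\le\min(1,c_0/2)$. The positive and negative parts of $(\Delta-\zeta)/10$ have the same moments up to order $m$, and their integrals of $f$ differ by at least $c_0/20$. Their common mass $q_0$ and first moment $p_0$ satisfy $q_0\le p_0\le\frac12$.

Add to each an atom of mass $1-q_0$ at $(1-p_0)/(1-q_0)\in[\frac12,1]$. Each is now a probability measure with mean 1, and hence is the law of $P/Q$ under $Q$ for some pair. ∎

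Therefore no resummation of the Taylor terms avoids an exponential dependence on the range.

## VI. Upper Bound

Choose distinct $a_1,\dots,a_m\in[-\frac14,\frac14]$ and put $\alpha_j=\frac12+a_j$. One call gives
$$\sum\sqrt{PQ}\,e^{a_j\ell}=1-\alpha_j(1-\alpha_j)D^{(\alpha_j,1-\alpha_j)}(P\|Q).$$
Since $\sum\sqrt{PQ}\cosh(\ell/2)=1$, any approximation
$$\Big|g(x)-\sum_jc_je^{a_jx}\Big|\le E\cosh(x/2)\qquad(|x|\le R)$$
yields an affine formula for $D$ with error at most $E$.

By Hahn-Banach, applied in $C_0(\mathbb R)$ when $R=\infty$, the least such $E$ is the supremum of $|\int g\,d\nu|$ over real signed measures on $[-R,R]$ satisfying
$$\int\cosh(x/2)\,d|\nu|\le1,\qquad\int e^{a_jx}\,d\nu=0\quad(j\le m).\tag{3}$$
Such measures have almost no low frequencies.

**Lemma 1 (Suppressed frequencies).** For $T\ge1$ and $1\le R\le\infty$, there is $m=O(\Lambda(T,R))$ such that, under (3), the function $F(z)=\int e^{zx}d\nu$ satisfies
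$$|F(\sigma+it)|\le2\exp\big(-e^{\pi(T-|t|)}\big)+e^{-4T}\qquad(|\sigma|\le\tfrac14).$$

*Proof.* See Appendix A. ∎

### A. Jensen-Shannon Divergence

By (2), $\int g\,d\nu=\int F(it)w(t)\,dt$. The region $|t|\ge T$ and the term $e^{-4T}$ contribute $O(w(T))$. For $0\le s\le T$,
$$w(T-s)=O\big((1+s)^2e^{\pi s}w(T)\big),$$
and $(1+s)^2e^{\pi s}\exp(-e^{\pi s})$ is integrable on $[0,\infty)$. Hence $E=O(w(T))$.

This is at most $\epsilon$ for a $T$ with $e^{\pi T}=\Theta(1/(\epsilon\log^2(1/\epsilon)))$. Changing $e^{\pi T}$ by a constant factor changes $\Lambda$ by at most that factor, so the first upper bound follows.

### B. Total Variation

Let $T'=T-\log T$. The function $g(x)+|x|/2$ has a Lipschitz derivative. Convolve it with $T'k_0(T'x)$, where $k_0$ is an even Schwartz function with integral 1 and spectrum in $[-1,1]$. This changes it by $O(T^{-2})$ uniformly.

Approximating $|x|/2$ by a rescaled function from Definition 2, we obtain a bounded function $G$ with spectrum in $[-T',T']$ and
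$$\|g-G\|_\infty\le\frac{b_*+o(1)}{2T}.$$

Let $k$ have Fourier transform $\chi$, a smooth even cutoff with bounded derivative that equals 1 on $[-T'-1,T'+1]$ and vanishes outside $[-T'-2,T'+2]$. Then $G=G*k$, so $|\int G\,d\nu|\le\|G\|_\infty\|k*\nu\|_1$.

By Lemma 1 and Cauchy's estimate, $F(it)$ and its derivative are $O(T^{-3})$ on the support of $\chi$. Cauchy-Schwarz and Plancherel give
$$\|k*\nu\|_1=O\big(\|(1+|x|)(k*\nu)\|_2\big)=O(T^{-5/2}).$$
Therefore $E\le(b_*+o(1))/(2T)$, which is the second upper bound.

Both formulas are affine, so they also give the marginal and conditional versions of JS and TV from the corresponding calls. Marginalizing does not increase the range, and conditioning at most doubles it.

## VII. Lower Bound

We construct two pairs on which every call nearly agrees. We then adjust the second pair so that the calls an algorithm makes on the first agree exactly.

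Let $R\ge R_0=8000$ and let $T$ be large. We make no attempt to optimize constants. Put
$$\rho=\min\{R/8,\ e^{\pi(T-1000)}-1\},\qquad\theta=T-\tfrac1\pi\log(1+\rho),\qquad N=\theta\rho.$$
Then $\rho,\theta\ge1000$ and $T\le\theta+\rho$, and
$$N\ge1000\rho,\qquad N\ge500T,\qquad N=\Theta(\Lambda(T,R)).\tag{4}$$
For the last claim, if $\rho=R/8$ then $\pi\theta=\log(1+e^{\pi T}/R)+O(1)$. Otherwise $e^{\pi T}=O(R)$, and both $N$ and $\Lambda$ are $\Theta(e^{\pi T})$.

All estimates below hold for sufficiently large $T$, uniformly in $R$. A *real entire* function is an entire function that is real on $\mathbb R$. For such a function, write $\|\psi\|=\max_{|z|\le2\rho}|\psi(z)|$, the maximum being over complex $z$.

### A. Reducing Calls to Exponential Sums

**Definition 5 (Profile).** An *$M$-profile* is a probability measure $\lambda=\sum_{k=1}^S(M_k/M)\delta_{x_k}$ with integers $0\le M_k<M$ and $\int e^x\,d\lambda=1$. Positions may repeat. A pair *realizes* $\lambda$ if $Q$ is uniform on $M$ points and $\ell$ has law $\lambda$ under $Q$.

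**Lemma 2 (Realization).** If $M=2^n$, every $M$-profile is realized by strictly positive distributions of one variable. It is also realized by five-state Markov chains of length $Sn$.

*Proof.* For one variable, give $M_k$ of the $M$ values probability $e^{x_k}/M$ under $P$.

For chains, use $S$ blocks of $n$ positions and the states *wait*, *tight*, 0, 1 and *done*. Encode a pair $(k,u)$ with $0\le u<M_k$ by *wait* before block $k$ and *done* after it. Inside block $k$, write the binary digits of $u$, replacing its longest common prefix with $M_k$ by *tight*.

The $M$ valid sequences are specified by position-dependent constraints on single and adjacent states. Hence their uniform distribution $Q$ is a Markov chain. To obtain $P$, multiply by $e^{x_k}$ whenever the first state of block $k$ is neither *wait* nor *done*. These factors involve single variables, so $P$ is also a Markov chain. ∎

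**Definition 6 (Real exponential sums).** Let $\mathcal E_r$ be the set of real functions annihilated by $\prod_{i=1}^r(\frac d{dx}-a_i)$ for some real $a_1,\dots,a_r$.

On a realization of $\lambda$, each joint call returns $\int\psi\,d\lambda$ for some $\psi\in\mathcal E_3$ that depends only on the call and on $M$. For the $\alpha\beta$-divergence, $\psi=M^{1-\alpha-\beta}\psi_{\alpha,\beta}$. With one variable, every marginal or conditional call is a joint call or a constant.

The next bound does not depend on the size of the exponents. It is where we use that they are real.

**Lemma 3 (Control from a grid).** Suppose a finite set $Y$ meets every closed subinterval of $[-7\rho,7\rho]$ of length $\rho/(2r^2)$. Then every $\psi\in\mathcal E_r$ satisfies $\|\psi\|\le e^{9r}\max_Y|\psi|$.

*Proof.* See Appendix B. ∎

### B. Two Nearly Indistinguishable Profiles

**Lemma 4 (Oscillating measure).** For each target $D$, there is an even signed measure $\nu$ on $[-\rho,\rho]$, with positive and negative parts $\nu_\pm$, such that:

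1. $s_\pm:=\int\cosh(x/2)\,d\nu_\pm\le1$;
2. $|\int\psi\,d\nu|\le e^{-0.45N}\|\psi\|$ for every real entire $\psi$;
3. $\int g\,d\nu\ge c\,w(T)$ for JS, with an absolute $c>0$, and $\int g\,d\nu\ge(b_*-o(1))/T$ for TV.

*Proof.* See Appendix C. ∎

Set $r=\lfloor N/1000\rfloor$, $d=\rho/(8r^2)$ and $M=2^{\lceil3N\rceil}$. The *grid* consists of the $112r^2+1$ multiples of $d$ in $[-7\rho,7\rho]$.

**Lemma 5 (Two profiles).** There are $M$-profiles $\lambda_\pm$, each with $O(N^2)$ atoms in $[-7\rho,7\rho]$, such that:

1. both have an atom of weight $\omega_j\ge e^{-N/10}$ at the $j$-th grid point, for every $j$;
2. $|\int\psi\,d(\lambda_+-\lambda_-)|\le e^{-N/3}\|\psi\|$ for every real entire $\psi$;
3. $\int h\,d(\lambda_+-\lambda_-)=\int g\,d\nu+O(e^{-N/20})$.

*Proof.* Start with $e^{-x/2}\nu_\pm+(1-s_\pm)\delta_0$. By evenness, both are probability measures under which $e^x$ has mean 1. Their integrals of $\psi$ differ by
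$$\int\big[\psi(x)e^{-x/2}-\psi(0)\cosh(x/2)\big]\,d\nu.$$
The bracket has norm at most $2e^\rho\|\psi\|$, so this is at most $e^{-0.4N}\|\psi\|$ in absolute value. The same formula shows that their integrals of $h$ differ by $\int g\,d\nu+O(e^{-0.4N})$. We now make three changes.

First, use Carathéodory's theorem to replace each measure by one with at most $\lceil N\rceil+3$ atoms in $[-\rho,\rho]$, preserving the integrals of $x,\dots,x^{\lceil N\rceil}$, $e^x$ and $h$. On this interval $\psi$ is within $2^{-N}\|\psi\|$ of its Taylor polynomial of degree $\lceil N\rceil$. Each integral of $\psi$ therefore changes by at most $2^{1-N}\|\psi\|$.

Second, let $\xi$ be the probability measure on the grid with weights proportional to $e^{-x/2}$. By symmetry, $\int e^x\,d\xi=1$. With $\omega=e^{-N/20}$, replace each measure $\lambda$ by
$$(1-2\omega)\lambda+\omega\xi+\omega\delta_0.$$
This multiplies all differences by $1-2\omega$. Each grid atom has weight at least $\omega e^{-7\rho}/(112r^2+1)\ge2e^{-N/10}$.

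Third, round every weight except that of the last atom, $\omega\delta_0$, down to a multiple of $1/M$. Give the excess to the last atom, and move that atom to restore $\int e^x\,d\lambda=1$. It moves by $O(N^2e^{7\rho}/(M\omega))=O(e^{-N})$.

The grid atoms are rounded identically and cancel in all differences. The other atoms lie in $[-\rho,\rho]$, where $|\psi|,|\psi'|\le\|\psi\|$ and $h\le1+\rho$. Thus the third step changes the two differences by $O(e^{-N})\|\psi\|$ and $O(e^{-N})$, respectively. ∎

By (4), $e^{-N/20}\le e^{-25T}=o(w(T))$. The gap of Lemma 4 therefore survives, and we obtain an example that covers all parameters at once.

**Theorem 3 (All $\alpha\beta$-divergences agree).** For each target $D$ and every large $B$, there are two pairs $(P_\pm,Q_\pm)$ of five-state Markov chains, of length $O(B^3)$ and range at most $B$, such that
$$\left|\frac{D^{(\alpha,\beta)}(P_+\|Q_+)}{D^{(\alpha,\beta)}(P_-\|Q_-)}-1\right|\le e^{-B}\qquad\text{for all }(\alpha,\beta)\in\mathbb R^2.$$
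Their values of $D$ differ by $\Omega(1/(B\log^2B))$ for JS, and by at least $(\pi b_*-o(1))/\log B$ for TV.

*Proof.* Take $R=\infty$ and choose $T$ so that $N=5B$. Then $T=\frac1\pi\log B+O(1)$ and $7\rho\le B$. For $\psi=\psi_{\alpha,\beta}\ge0$, Lemma 5 and Lemma 3 for $\mathcal E_3$ give
$$\Big|\int\psi\,d(\lambda_+-\lambda_-)\Big|\le e^{-N/3+27+N/10}\int\psi\,d\lambda_-\le e^{-N/5}\int\psi\,d\lambda_-.$$
Realize the profiles by Lemma 2. The gaps follow from (1) and Lemmas 4 and 5. ∎

Consequently, if joint $\alpha\beta$-divergences are known only to relative error $e^{-B}$, neither randomization nor an unlimited number of them can close these gaps.

### C. Making the Answers Agree Exactly

**Lemma 6 (Exact matching).** Let $V\subset\mathcal E_r$ be a finite-dimensional vector space containing $1$ and $e^x$. By moving each grid atom of $\lambda_-$ by at most $e^{-N/5}$, one can obtain an $M$-profile $\lambda'$ with $\int\psi\,d\lambda'=\int\psi\,d\lambda_+$ for all $\psi\in V$.

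*Proof.* It suffices to treat $V_0=\{\psi\in V:\psi(0)=0\}$. Write $\Delta\psi=\int\psi\,d(\lambda_+-\lambda_-)$.

Let $y=(y_j)$ be positions within distance $d$ of the respective grid points. They meet every closed subinterval of $[-7\rho,7\rho]$ of length $4d=\rho/(2r^2)$. Define $J_y\psi=(\omega_j\psi'(y_j))_j$. Applying Lemma 3 to $\psi'$ gives, for $\psi\in V_0$,
$$\|\psi\|\le2\rho\|\psi'\|\le2\rho\,e^{9r+N/10}|J_y\psi|_2.$$
Hence $J_y$ is injective on $V_0$. Since $\frac13-\frac9{1000}-\frac1{10}>\frac15$, Lemma 5 also gives
$$|\Delta\psi|\le e^{-N/5}|J_y\psi|_2.$$

There is thus a unique $v(y)\in J_yV_0$ with $\langle v(y),J_y\psi\rangle=\Delta\psi$ for all $\psi\in V_0$. It depends smoothly on $y$, and $|v(y)|_2\le e^{-N/5}$.

Solve $\dot y=v(y)$, starting from the grid. As $e^{-N/5}<d$, the solution stays in the permitted region until time 1. Along it,
$$\frac{d}{dt}\sum_j\omega_j\psi(y_j)=\Delta\psi.$$
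At time 1 all the integrals therefore agree. This includes the integral of $e^x$, so the result is a profile. ∎

*Proof of the lower bounds in Theorem 1.* Suppose an algorithm makes $m$ calls, with $3m+2\le r$. Run it on the one-variable realization of $\lambda_+$. Let $V$ be spanned by $1$, $e^x$ and the $m$ functions representing its calls. The product of their annihilating operators has order at most $3m+2$, so $V\subset\mathcal E_r$.

Take $\lambda'$ from Lemma 6. Its range is at most $7\rho+1\le R$. By induction on the calls, the algorithm asks the same questions and receives the same answers on the realization of $\lambda'$. It therefore gives the same output.

Since $h$ is 1-Lipschitz, the two values of $D$ differ by $\int g\,d\nu+O(e^{-N/20})$. By Lemma 4, this exceeds $2\epsilon$ for a choice of $T$ with
$$e^{\pi T}=\Theta\Big(\frac1{\epsilon\log^2(1/\epsilon)}\Big)\ \text{ for JS},\qquad T=\frac{b_*-o(1)}{2\epsilon}\ \text{ for TV}.$$
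The algorithm then fails on one of the two pairs. Hence a correct algorithm needs $m>(r-2)/3=\Omega(\Lambda(T,R))$. ∎

For algorithms that use only joint calls, the same proof applies to five-state Markov chains of length $O(\Lambda^3)$.

## VIII. Complex Exponents

The restriction to real parameters is necessary, as the sampling construction of Vedaldi and Zisserman [10] shows. By (2) and Poisson summation, for $0<s\le1$,
$$s\sum_{k\in\mathbb Z}w(ks)e^{iksx}=\sum_{j\in\mathbb Z}g_{\rm JS}(x+2\pi j/s).$$
Since $g_{\rm JS}(x)=O(e^{-|x|/4})$, the terms with $j\ne0$ total $O(e^{-\pi/(2s)})\cosh(x/2)$. Take $1/s=\Theta(\log(1/\epsilon))$ and keep the terms with $|ks|=O(\log(1/\epsilon))$.

Then $O(\log^2(1/\epsilon))$ sums of the form $\sum P^{1/2+it}Q^{1/2-it}$ determine JS within $\epsilon$, whatever the range. Belief propagation computes these sums with complex factors. By Theorem 1, this is exponentially fewer calls than any real parameters permit at unrestricted range.

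## IX. Conclusion

We determined how many real calls to the method of [2] are needed to approximate JS and TV. The Taylor expansion requires an order exponential in the range. Parameters near the Hellinger distance do much better, and are optimal up to constant factors for JS and up to the $o(1)$ term for TV.

Our results have three restrictions. The upper bounds count calls, and we have not bounded the cost of finding the coefficients. The lower bound for exact answers concerns deterministic algorithms. Finally, marginal and conditional calls are handled by using one variable with a large domain, and whether they reduce the number of calls on models with small domains and small treewidth remains open.

## Appendix A: Proof for Lemma 1

Write $z=\sigma+it$. By (3), $F$ is holomorphic and bounded by 2 on $|\sigma|<\frac12$, and it vanishes at each $a_j$.

*Case $e^{\pi T}\le R$.* The function
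$$B_a(z)=\frac{\sin(\pi(z-a)/2)}{\cos(\pi(z+a)/2)}$$
maps this strip conformally onto the unit disc and sends $a$ to 0. Repeated use of the Schwarz lemma gives $|F|\le2\prod_j|B_{a_j}|$. For $|\sigma|,|a|\le\frac14$,
$$1-|B_a(z)|^2=\frac{2\cos\pi\sigma\cos\pi a}{\cosh\pi t+\cos\pi(\sigma+a)}\ge\tfrac12e^{-\pi|t|}.$$
Thus $|F|\le2\exp(-me^{-\pi|t|}/4)$, and $m=\lceil4e^{\pi T}\rceil=O(\Lambda)$ suffices.

*Case $e^{\pi T}>R$.* Put $k=1+T-\frac1\pi\log R\ge1$ and $m=\lceil14kR\rceil=O(\Lambda)$. Now $F$ is entire and $|F(z)|\le e^{R|z|}$. The maximum principle for $F(z)/\prod_j(z-a_j)$ on $|z|\le10k$ gives, for $|z|\le2k$,
$$|F(z)|\le e^{10kR}\Big(\frac{2k+1/4}{10k-1/4}\Big)^m\le e^{-4kR}.$$
As $kR\ge k+R-1\ge T$, this settles $|t|\le k$.

On the half-strip $|\sigma|\le\frac12$, $t\ge k$, consider the bounded function $F(z)\exp(Re^{i\pi(z-ik)})$. Its modulus is at most 2 on the sides and at most $e^{-4kR+R}\le1$ on the base. By Phragmén-Lindelöf,
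$$|F(z)|\le2\exp\big(-R\cos(\pi\sigma)e^{-\pi(t-k)}\big).$$
Since $R\,e^{\pi k}=e^{\pi(T+1)}$ and $e^\pi\cos(\pi/4)>1$, the claim follows. Negative $t$ follows by conjugation. ∎

## Appendix B: Proof for Lemma 3

We first show that, for $s>0$, real $x$ and complex $\zeta$ with $|\zeta|\le r$,
$$|\psi(x+\zeta s)|\le e^{9r}\max_{|j|\le2r}|\psi(x+js)|.\tag{5}$$
For real $a$, put $u=e^{as}$ and $v=u/(1+u)$. Then
$$u^\zeta=u^{-2r}(1+u)^{4r}f(v),\qquad f(v)=v^{2r+\zeta}(1-v)^{2r-\zeta}.$$
Leibniz's rule gives $|f^{(j)}|\le(6r)^j$ on $(0,1)$ for $j<r$.

Let $p$ interpolate $f$, with multiplicities, at the points $v_1,\dots,v_r$ corresponding to the exponents $a_1,\dots,a_r$ of $\psi$. In Newton's form, the coefficient of $\prod_{i\le j}(v-v_i)$ has modulus at most $(6r)^j/j!$. Moreover,
$$(1+u)(v-v_i)=(1-v_i)u-v_i,$$
whose coefficients have absolute sum 1. Hence
$$u^{-2r}(1+u)^{4r}p(v)=\sum_{|j|\le2r}c_ju^j,\qquad\sum_j|c_j|\le16^re^{6r}\le e^{9r}.$$
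The function $a\mapsto e^{a\zeta s}-\sum_jc_je^{ajs}$ vanishes at the $a_i$ with their multiplicities. Every translate of $\psi$ is a combination of the corresponding functions $\partial_a^ke^{ax}$. Therefore $\psi(x+\zeta s)=\sum_jc_j\psi(x+js)$, which proves (5).

Now take $s=3\rho/r$ and define
$$U=\{y\in[-7\rho,7\rho]:|\psi(y)|\ge e^{-9r}\|\psi\|\}.$$
For $x\in[0,\rho/r]$, every $z$ with $|z|\le2\rho$ equals $x+\zeta s$ for some $|\zeta|\le r$. By (5), some $x+js$ lies in $U$. The translates of $[0,\rho/r]$ by multiples of $s$ are disjoint, so $U$ has measure at least $\rho/r$.

The lemma is trivial for constant $\psi$. Otherwise each of $\psi\pm e^{-9r}\|\psi\|$ is a non-zero member of $\mathcal E_{r+1}$, and has at most $r$ real zeros by Rolle's theorem. So $U$ consists of at most $r+1$ closed intervals and finitely many points. One interval has length at least $\rho/(2r^2)$, and it meets $Y$. ∎

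## Appendix C: Proof for Lemma 4

Put $\kappa=\theta/(2\rho)\le T$ and
$$\Phi(z)=A(z)\gamma(z)e^{-\kappa z^2},\qquad\gamma(z)=\frac{\Gamma(\frac12-iz/\pi)}{\sqrt\pi}.$$
We will choose $A$ holomorphic near the closed upper half-plane, with
$$A(-x)=\overline{A(x)},\qquad\int_{\mathbb R}|A|\le C,\qquad|A(x+iy)|\le CTe^{-Ty}\quad(y\ge0),$$
where $C$ is independent of $T$ and $R$.

Let $\nu$ be the even measure $\operatorname{Re}\Phi(x)\,dx$ restricted to $[-\rho,\rho]$. On the real line,
$$|\gamma(x)|=(\cosh x)^{-1/2}\le1/\cosh(x/2).\tag{6}$$
Since $\kappa\rho^2=N/2$, the restriction changes integrals of functions bounded by 1 by $O(e^{-N/2})$.

*Property 2.* Let $U$ have the Gamma$(\frac12)$ distribution, so that $\gamma(z)=\mathbb E\,U^{-iz/\pi}$. Since $\mathbb EU^k\le k^k$ for positive integers $k$, we have $\mathbb EU^s\le(1+s)^s$ for $s\ge0$. Hence $|\gamma(x+iy)|\le(1+\rho)^{y/\pi}$ for $0\le y\le\rho$.

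On the upper semicircle $|z|=\rho$ we have $\operatorname{Re}z^2=\rho^2-2y^2$, so
$$|\Phi(z)|\le CT\exp\big(-\theta y+\theta y^2/\rho-N/2\big)\le CTe^{-N/2}.$$
Move the integral $\int_{-\rho}^\rho\psi\Phi$ to this semicircle and take real parts. Since $\pi\rho CT\le e^{0.05N}$ for large $T$, property 2 follows.

*Properties 1 and 3 for JS.* Take $A(z)=e^{iTz}/(\pi(1-iz)^2)$. Then $\int|A|=1$, and (6) gives property 1.

The function $\pi\Phi$ is the characteristic function of
$$\tau=T+W-\tfrac1\pi\log U+\sqrt{2\kappa}\,Z,$$
where $W$ is Gamma$(2)$, $Z$ is standard normal, and $U,W,Z$ are independent. By (2) and Fourier inversion,
$$\int_{\mathbb R}g\Phi=2\,\mathbb E\,w(\tau)\ge2w(T)\Pr(|\tau|\le T).$$
With a fixed positive probability, both $W-\frac1\pi\log U$ and $Z$ lie in $[-1,0]$. On this event $|\tau|\le T$, because $\kappa\le T$. As $e^{-N/2}=o(w(T))$, property 3 follows.

*Properties 1 and 3 for TV.* Let $\mathcal S$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\{|t|>1\}$. The functional $\varphi\mapsto\int|x|\varphi$ on $\mathcal S\subset L^1$ has norm at least $b_*$.

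Indeed, if its norm is $b<\infty$, Hahn-Banach represents it by a function $u$ with $\|u\|_\infty\le b$. Then $|x|-u$ has spectrum in $[-1,1]$. By the Paley-Wiener-Schwartz theorem it agrees almost everywhere with an entire function of exponential type at most 1, so $b\ge b_*$.

Fix a small $\eta>0$. Taking even parts and rescaling, we find an even $\varphi\in\mathcal S$ with
$$\|\varphi\|_1=2-2\eta,\qquad-\tfrac12\int|x|\varphi\ge(1-\eta)(b_*-\eta).$$
Write $\varphi(x)=\int e^{itx}\hat\varphi(t)\,dt$, and set
$$\varphi_+(z)=2\int_1^\infty e^{itz}\hat\varphi(t)\,dt,\qquad A(z)=T\varphi_+(Tz).$$
Then $A$ meets the requirements above, and $\operatorname{Re}\varphi_+=\varphi$ on $\mathbb R$.

Substitute $u=Tx$. By (6), the bound $\kappa/T^2\le1/T$ and dominated convergence, as $T\to\infty$,
$$\int_{\mathbb R}\cosh(x/2)\,|\operatorname{Re}\Phi|\to2-2\eta,\qquad T\int_{\mathbb R}(g-1)\operatorname{Re}\Phi\to-\tfrac12\int|u|\varphi.$$
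Property 2 for $\psi=\cosh(z/2)$ gives $s_+-s_-\to0$, so the first limit yields property 1. Property 2 for $\psi=1$ and the second limit give $\int g\,d\nu\ge(b_*-2\eta)/T$ for large $T$. Letting $\eta$ tend to 0 sufficiently slowly completes the proof. ∎
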